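\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\top}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{When Do Minimum-Norm Shallow Denoisers Align with the Data?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shallow ReLU denoiser of minimal weight norm is known in closed form when the clean samples lie on rays that meet at obtuse angles: it is a sum of rank-one ramps joining consecutive samples. We replace the rays by an arbitrary connected union of finitely many segments and drop the assumption on the angles. First, we give a necessary and sufficient geometric condition for the closed form to be the unique solution for every training set. The condition admits right angles, curved branches and trees of every combinatorial type. Under it, the denoiser generalizes better than the empirical MMSE estimator at low noise, in any dimension. Next, with no geometric condition, we determine the exact asymptotic cost per sample for random training sets at vanishing noise. When the condition fails, the closed form loses by a constant factor. For equiangular rays the limit is explicit and shows a phase transition: once the angles are acute, the neurons align with the common axis of the rays instead of the rays themselves.
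\end{abstract}

\section{Introduction}
Neural network (NN) denoisers are used to restore images and to drive diffusion models. At low noise many networks fit the training data exactly, and weak weight decay selects one of smallest norm. To predict how a trained denoiser treats new inputs, we need to know which function this \emph{min-cost} network computes.

\citet{zeno23} studied this question for one hidden ReLU layer. Their main multivariate result (their Theorem~3, which we call the \emph{ray theorem}) concerns samples on rays that leave a common sample at pairwise strictly obtuse angles. The min-cost denoiser is then unique. It has one ramp for each pair of consecutive samples, aligned with the segment between them. \citet{zeno25} used this formula to analyze memorization in diffusion models.

The ray theorem leaves two questions open. For which shapes of data is this aligned solution optimal? What happens for other shapes, beginning with rays at acute angles? We study both questions for data on an arbitrary polygonal skeleton. The answers depend on how much a single neuron can contribute at all the places where its boundary crosses the data.

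\paragraph*{Our Contributions.}
We attach to a skeleton $\Gamma\subset\R^d$ a crossing constant $\kappa(\Gamma)\ge1$. For finite training sets,
\begin{itemize}
\item We prove that the aligned solution is the unique min-cost denoiser for all training sets on $\Gamma$ \emph{if and only if} $\kappa(\Gamma)=1$ (Theorem~\ref{thm:main}). The ray theorem is a special case (Proposition~\ref{prop:examples}).
\item We show that, as the noise vanishes, this denoiser reconstructs every test point at least as well as the projection onto $\Gamma$. Hence it beats the empirical MMSE estimator (Theorem~\ref{thm:gen}), as \citet{zeno23} proved for univariate data.
\end{itemize}
For large random training sets,
\begin{itemize}
\item We find the exact limiting cost per sample on \emph{every} skeleton, including rays at arbitrary angles (Theorem~\ref{thm:limit}).
\item We evaluate the limit for equiangular acute rays and identify the direction of the neurons (Theorem~\ref{thm:acute}).
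\end{itemize}

\section{Preliminaries and problem setting}
\paragraph{Denoiser model.}
We use the model of \citet{zeno23}. A network is a function
\begin{equation}\label{eq:net}
f(y)=\sum_{k=1}^K a_k[w_k^\T y+b_k]_+ +Vy+v_0,\qquad a_k\in\R^d,\quad w_k\in\Sph,
\end{equation}
of any finite width $K$. Its \emph{representation cost} $R(f)$ is the infimum of $\sum_k\|a_k\|$ over all such expressions. By homogeneity, this is the least weight-decay penalty when the biases and the skip connection are free. Given a finite set $X$ of clean samples and a noise radius $\rho>0$ for which the closed balls $B(x,\rho)$, $x\in X$, are disjoint, the problem is
\begin{equation}\label{eq:problem}
R^*(X,\rho)=\inf\big\{R(f):\ f(B(x,\rho))=\{x\}\ \text{ for all }x\in X\big\}.
\end{equation}
A network satisfying the constraints is \emph{feasible}. We write $R^*(X)=\lim_{\rho\downarrow0}R^*(X,\rho)$; the limit is monotone.

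The \emph{boundary} of unit $k$ is $H_k=\{y:w_k^\T y+b_k=0\}$. Since $[-t]_+=[t]_+-t$, units with a common boundary can be merged without raising the cost. We therefore always take the $H_k$ distinct and the $a_k$ nonzero. The Jacobian of $f$ then jumps by $a_kw_k^\T$ across $H_k$. Consequently $f$ determines the pairs $(a_k,H_k)$, and $R(f)=\sum_k\|a_k\|$. If $f$ is feasible, no $H_k$ meets the interior of a ball.

\paragraph{Data on a skeleton.}
A \emph{skeleton} $\Gamma\subset\R^d$ is a connected union of finitely many nondegenerate segments (\emph{edges}), any two of which meet at most in a common endpoint (a \emph{vertex}). We orient each edge and write $u(x)$ for the unit direction of the edge containing $x$.

A \emph{training set} is a finite set $X\subset\Gamma$ containing the vertices. It divides $\Gamma$ into segments between consecutive samples, which we call \emph{gaps}. A gap $g=[x_g^-,x_g^+]$ has length $\ell_g$ and direction $u_g=(x_g^+-x_g^-)/\ell_g$.

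A hyperplane is \emph{generic} if it contains no vertex. It then meets each edge at most once.

\begin{definition}
For a vector field $p:\Gamma\to\R^d$, a vector $a$, and a generic hyperplane $H$ with unit normal $w$, let
\[
S_p(a,H)=\sum_{x\in H\cap\Gamma}|a^\T p(x)|\,|w^\T u(x)|,\qquad
\|p\|_\times=\sup_{\|a\|=1,\ H\text{ generic}}S_p(a,H).
\]
The \textbf{crossing constant} of $\Gamma$ is $\kappa(\Gamma)=\|u\|_\times$.
\end{definition}

Taking $a=w$ along an edge shows that $\kappa(\Gamma)\ge1$. The constant does not depend on the orientations, the training set or the noise radius.

\section{Closed form solution --- data on trees}\label{sec:closed}
Suppose that $\Gamma$ is a tree. Choose a root $x_0\in X$ and orient the gaps away from it. The \emph{aligned denoiser} is
\begin{equation}\label{eq:aligned}
f_{X,\rho}(y)=x_0+\sum_g u_g\,\phi_g\big(u_g^\T(y-x_g^-)\big),\qquad
\phi_g(t)=\frac{\ell_g}{\ell_g-2\rho}\big([t-\rho]_+-[t-\ell_g+\rho]_+\big).
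\end{equation}
It does not depend on the root, because $\phi_g(\ell_g-t)=\ell_g-\phi_g(t)$. On rays, it is the function in the ray theorem.

\begin{theorem}\label{thm:main}
For any skeleton $\Gamma\subset\R^d$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\kappa(\Gamma)=1$.
\item[(ii)] $\Gamma$ is a tree, and $f_{X,\rho}$ is the unique minimizer of \eqref{eq:problem} for every training set $X$ and every radius $\rho$ for which the balls are disjoint.
\item[(iii)] $\Gamma$ is a tree, and $f_{X,\rho}$ is a minimizer for all such $X$ and $\rho$.
\end{enumerate}
In this case $R^*(X,\rho)=\sum_g 2\ell_g/(\ell_g-2\rho)$.
\end{theorem}

The results of this section are proved in Appendix~\ref{app:closed}.

\subsection{Training data on rays, arcs and branching trees}
A \emph{convex arc} is a planar polygonal path that always turns the same way.

\begin{proposition}\label{prop:examples}
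\leavevmode
\begin{enumerate}
\item[(a)] A union of segments leaving the origin in directions $u_1,\dots,u_L$ has $\kappa=1$ if and only if $u_i^\T u_j\le0$ for all $i\ne j$.
\item[(b)] A convex arc has $\kappa=1$ if and only if its total turning is at most $90^\circ$.
\item[(c)] If two skeletons with $\kappa=1$ share a point and lie in orthogonal affine subspaces, their union has $\kappa=1$. In particular, every tree with pairwise orthogonal edges has $\kappa=1$.
\item[(d)] Let $u_1,\dots,u_L$ be unit vectors at pairwise strictly obtuse angles. There is $\varepsilon>0$ such that $\kappa=1$ for any union of $L$ convex arcs leaving the origin, provided all edge directions of the $i$th arc are within $\varepsilon$ of $u_i$.
\end{enumerate}
\end{proposition}

Part (a) recovers the ray theorem and extends its uniqueness statement to right angles. \citet[Proposition~3]{zeno23} also treat perturbed rays, but their assumption (A2) forces the branches to straighten as $\rho\to0$. The curvature allowed in (b) and (d) is independent of $\rho$ and of the number of samples. For instance, (b) solves \eqref{eq:problem} for any finite subset of a quarter circle.

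Angles alone do not decide whether $\kappa=1$. Consider a planar zigzag with $n$ equal edges in the alternating directions $(\cos\alpha,\pm\sin\alpha)$, where $0<\alpha\le45^\circ$. Its horizontal midline crosses every edge, so $\kappa\ge n\sin\alpha\cos\alpha$. Thus an arbitrarily slight zigzag violates the criterion once it is long enough.

\subsection{Generalization}
Let $P_e$ be the nearest-point map onto the edge $e$, and set
\begin{equation}\label{eq:fGamma}
f_\Gamma(y)=\sum_{\text{edges }e}P_e(y)-\sum_{\text{vertices }v}(\deg v-1)\,v .
\end{equation}
For a random test point $x$ and independent noise $\epsilon\sim\mathcal N(0,I)$, put $\mathrm{MSE}_\sigma(f)=\E\|f(x+\sigma\epsilon)-x\|^2$. The empirical MMSE denoiser $\hat x_\sigma(y)$ is the average of the points $x'\in X$ with weights proportional to $\exp(-\|y-x'\|^2/2\sigma^2)$.

\begin{theorem}\label{thm:gen}
Let $\kappa(\Gamma)=1$ and let $X$ be a training set. Then $f_{X,\rho}\to f_\Gamma$ uniformly as $\rho\to0$, and
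\[
\|f_\Gamma(y)-y\|\le\dist(y,\Gamma)\qquad\text{for all }y\in\R^d.
\]
If $x$ has a finite second moment and almost surely a unique nearest point in $X$, then
\[
\lim_{\sigma,\rho\to0}\mathrm{MSE}_\sigma(f_{X,\rho})\le\E\dist(x,\Gamma)^2\le\E\dist(x,X)^2=\lim_{\sigma\to0}\mathrm{MSE}_\sigma(\hat x_\sigma).
\]
The second inequality is strict if the support of $x$ meets $\Gamma\setminus X$.
\end{theorem}

The test distribution need not be concentrated on $\Gamma$. For $d=1$ this is the comparison of \citet[Theorem~1]{zeno23}, stated for noise balls.

\section{Minimal norm leads to shared neurons on general skeletons}\label{sec:limit}
When $\kappa(\Gamma)>1$, a network can save weight by using one unit at several crossings. We now compute the saving. The proofs are in Appendix~\ref{app:limit}.

\subsection{Training data on an arbitrary skeleton}
Let $\mu$ be a probability measure on $\Gamma$ whose density with respect to length is continuous and positive on each closed edge. Let $X_N$ consist of the vertices and $N$ independent samples $\xi_1,\dots,\xi_N$ from $\mu$. Call a field $p$ \emph{admissible} if it is continuous on each closed edge and $\|p\|_\times\le1$. (For fields and densities, the value at a vertex may depend on the edge.) Define
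\begin{equation}\label{eq:c}
c(\Gamma,\mu)=\sup_{p\text{ admissible}}\int_\Gamma p^\T u\,d\mu .
\end{equation}

\begin{theorem}\label{thm:limit}
For every skeleton $\Gamma$ and every such $\mu$,
\[
\frac{R^*(X_N)}{N}\longrightarrow2\,c(\Gamma,\mu)\qquad\text{in }L^1\text{ as }N\to\infty .
\]
Moreover, $1/\kappa(\Gamma)\le c(\Gamma,\mu)\le1$, and $c(\Gamma,\mu)=1$ if and only if $\kappa(\Gamma)=1$.
\end{theorem}

On these training sets the aligned denoiser costs at least $2N$ for small $\rho$. So on a tree with $\kappa>1$ it fails for typical large training sets, and it fails by a constant factor.

\subsection{Special case: equiangular acute rays}
\begin{theorem}\label{thm:acute}
Let $\Gamma$ consist of $L\ge2$ segments of equal length that leave the origin in directions $u_i$ with $u_i^\T u_j=\gamma\in(0,1)$ for $i\ne j$. Let $\mu$ give every ray the same mass and the same radial distribution. Then, in $L^1$,
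\[
\frac{R^*(X_N)}N\longrightarrow\frac2L\left(1+(L-1)\sqrt{\frac{1-\gamma}{1+(L-1)\gamma}}\right).
\]
Furthermore, let $v$ be the unit vector along $u_1+\dots+u_L$. Let $f_N$ be any network \eqref{eq:net} that is feasible for $X_N$ at some radius and has $R(f_N)\le R^*(X_N)+1$. Then its units satisfy
\[
\frac{\sum_k\|a_k\|\,\big(1-(w_k^\T v)^2\big)}{\sum_k\|a_k\|}\longrightarrow0\qquad\text{in probability.}
\]
\end{theorem}

The second statement covers every min-cost denoiser once $\rho$ is small enough for the given sample. For two rays at angle $\theta$, the cost per sample is $2$ when $\theta\ge90^\circ$ and $1+\tan(\theta/2)$ when $\theta<90^\circ$. The cost is continuous at the right angle, but the directions of the units jump. In the first range every boundary is perpendicular to a ray. In the second, almost all the weight sits on boundaries nearly perpendicular to the bisector. For fixed $\gamma$ and large $L$, the limiting cost per sample is of order $L^{-1/2}$.

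\section{Related works}
The closest work is \citet{zeno23}, which supplies the model, the rank-one ramps and the ray theorem. It also treats subspaces and some simplices. Its proof splits a unit among the rays on which it is active, and the inequality behind this splitting suggested our definition of $\kappa$. \citet{zeno25} observed that the same argument gives a minimizer for orthogonal data, without claiming uniqueness. We know of no earlier necessary and sufficient condition for the aligned solution, and of no exact asymptotic cost for acute rays.

The function-space study of the representation cost goes back to \citet{savarese19} and \citet{ongie20}. Our Lemma~\ref{lem:gap} is a vector form of the slope counting used in one dimension by \citet{savarese19} and \citet{hanin21}. Dual certificates are a standard tool for shallow networks \citep{ergen21,delgrande26}. \citet{ardeshir23} showed, for parity data, that averaging over many directions can be cheaper than a ridge function. We also average over hyperplanes, in our case to identify the limit of the optimal certificates. Two classical facts enter that proof: the Fourier bound on the cost of a smooth function \citep{barron93,breiman93}, and the expression of the Euclidean norm as an average of ReLU units.

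The slab property in Lemma~\ref{lem:geometry}(a) is familiar from self-approaching drawings of trees \citep{alamdari12}. It makes \eqref{eq:aligned} feasible. The zigzag above has this property, so it does not suffice for optimality.

\section{Discussions}
\paragraph{Conclusions.}
The crossing constant separates two regimes. If it equals one, the min-cost denoiser is unique, explicit and aligned with the data, and it generalizes along the whole skeleton. If it exceeds one, sharing units between different parts of the data lowers the cost by the factor \eqref{eq:c}.

\paragraph{Limitations.}
Like the ray theorem, our results require interpolation on full noise balls and assume that the vertices are samples. When $\kappa>1$, the aligned denoiser may still be optimal for a particular training set. In that regime we obtain the asymptotic cost, and for equiangular rays the directions of the units, but not a pointwise formula. Theorems~\ref{thm:limit} and~\ref{thm:acute} send $\rho\to0$ before $N\to\infty$ and give no rate. We do not treat data of higher intrinsic dimension.

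\appendix

\section{Proofs of Results in Section~\ref{sec:closed}}\label{app:closed}
We start with an identity that holds on any skeleton.

\begin{lemma}\label{lem:gap}
Let $f$ be feasible and let $g$ be a gap. If $H_k$ meets $g$, write the crossing point as $x_g^-+t_ku_g$ and put $\theta_{k,g}=(\ell_g-2t_k)/(\ell_g-2\rho)$. Then $|\theta_{k,g}|\le1$ and, summing over these units,
\begin{equation}\label{eq:gap}
\sum_k|w_k^\T u_g|\,a_k=0,\qquad
\sum_k\theta_{k,g}\,|w_k^\T u_g|\,a_k=\frac{2\ell_g}{\ell_g-2\rho}\,u_g .
\end{equation}
\end{lemma}
\begin{proof}
The boundaries avoid the open balls, so $t_k\in[\rho,\ell_g-\rho]$. Along $g$, the slope of $f$ starts at zero and jumps by $m_k=|w_k^\T u_g|a_k$ at $t_k$. Thus $f(x_g^-+tu_g)=x_g^-+\sum_km_k[t-t_k]_+$ for $0\le t\le\ell_g$. At $t=\ell_g$ the slope is zero and the value is $x_g^+$. Hence $\sum_km_k=0$ and $\sum_k(\ell_g-t_k)m_k=\ell_gu_g$, which together give $\sum_k(\ell_g-2t_k)m_k=2\ell_gu_g$.
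\end{proof}

\begin{lemma}\label{lem:geometry}
If $\kappa(\Gamma)=1$, then $\Gamma$ is a tree, and the following hold.
\begin{enumerate}
\item[(a)] Remove the interior of a gap $g$. Then $u_g^\T(y-x_g^-)\le0$ on the component containing $x_g^-$, and $u_g^\T(y-x_g^-)\ge\ell_g$ on the component containing $x_g^+$.
\item[(b)] If a simple path in $\Gamma$ moves in direction $u$ and later in direction $u'$, then $u^\T u'\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For all but finitely many $t\in(0,\ell_g)$, the hyperplane $H_t=\{y:u_g^\T(y-x_g^-)=t\}$ is generic. Its crossing with $g$ contributes $1$ to $S_u(u_g,H_t)$. Any other crossing $x$ would add $(u_g^\T u(x))^2>0$, so there is none.

Every point outside the interior of $g$ is connected, outside that interior, to an endpoint of $g$. The two endpoints lie on opposite sides of $H_t$. So there are exactly two components, one on each side. Since every gap disconnects $\Gamma$, it is a tree. Letting $t\to0$ and $t\to\ell_g$ gives the inequalities.

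(b) We may assume that the two edges differ. Choose points $x,x'$ of the path in their interiors, and let $v=(x'-x)/\|x'-x\|$. By (a), $\alpha=u^\T v$ and $\beta=u'^\T v$ are nonnegative.

For a unit vector $w\perp v$, the hyperplane through $x$ with normal $w$ also contains $x'$. Translating it slightly to make it generic and taking $a=w$ gives $(w^\T u)^2+(w^\T u')^2\le1$. Therefore the Gram matrix of the projections of $u,u'$ onto $v^\perp$ is at most the identity. That is,
\[
\begin{pmatrix}\alpha^2&\alpha\beta-u^\T u'\\ \alpha\beta-u^\T u'&\beta^2\end{pmatrix}\succeq0 .
\]
Hence $|\alpha\beta-u^\T u'|\le\alpha\beta$, and so $u^\T u'\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Assume (i). We prove (ii) in three steps.

\emph{Feasibility.} Let $x\in X$ and $y\in B(x,\rho)$. By Lemma~\ref{lem:geometry}(a), the term of $g$ in \eqref{eq:aligned} equals $x_g^+-x_g^-$ if $g$ lies on the path from $x_0$ to $x$, and vanishes otherwise. The sum telescopes to $f_{X,\rho}(y)=x$. Also, $R(f_{X,\rho})\le\sum_g2\ell_g/(\ell_g-2\rho)$.

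\emph{Optimality.} Let $f$ be feasible. Take the inner product of the second identity in \eqref{eq:gap} with $u_g$ and sum over the gaps. Each $H_k$ misses $X$ and is therefore generic, so
\begin{equation}\label{eq:chain}
\sum_g\frac{2\ell_g}{\ell_g-2\rho}
=\sum_k\ \sum_{g:\,g\cap H_k\ne\emptyset}\theta_{k,g}\,|w_k^\T u_g|\,a_k^\T u_g
\le\sum_kS_u(a_k,H_k)\le\sum_k\|a_k\|=R(f).
\end{equation}
Thus $f_{X,\rho}$ is a minimizer and has the stated cost.

\emph{Uniqueness.} If $f$ is a minimizer, both inequalities in \eqref{eq:chain} are equalities for each $k$. Since $a_k\ne0$, some gap $g$ has $|\theta_{k,g}|=1$. Then $H_k$ passes through the point where $g$ leaves one of its two balls, and it avoids the interior of that ball. So $H_k$ is tangent to the ball at this point. It is therefore one of the two boundaries of the term of $g$ in \eqref{eq:aligned}.

By Lemma~\ref{lem:geometry}(a), these two hyperplanes meet no other gap. Each gap is thus crossed only by its own two hyperplanes, and \eqref{eq:gap} forces their coefficients to be $\pm\ell_gu_g/(\ell_g-2\rho)$, as in \eqref{eq:aligned}. Hence $f-f_{X,\rho}$ is affine. It vanishes on a ball, so it is zero.

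Clearly (ii) implies (iii). To deduce (i) from (iii) we use Theorem~\ref{thm:limit}, whose proof needs only Lemma~\ref{lem:gap} from this appendix. Let $\mu$ be normalized length. Almost surely, $u(\xi_n)^\T(x-\xi_n)\ne0$ for all $n$ and all $x\in X_N\setminus\{\xi_n\}$. For small $\rho$, each of the $2N$ hyperplanes $u(\xi_n)^\T(y-\xi_n)=\pm\rho$ therefore occurs exactly once in \eqref{eq:aligned}, with a coefficient of norm at least one. So $R(f_{X_N,\rho})\ge2N$, and (iii) gives $R^*(X_N)\ge2N$. By Theorem~\ref{thm:limit}, $c(\Gamma,\mu)=1$ and $\kappa(\Gamma)=1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:examples}}
\begin{proof}
We first recall an inequality of \citet[Lemmas~8 and~9]{zeno23}, adapting their argument to allow right angles. Let $a,w,u_i$ be unit vectors with $w^\T u_i>0$ and $u_i^\T u_j\le0$ for $i\ne j$. Then
\begin{equation}\label{eq:split}
\sum_i|a^\T u_i|\,w^\T u_i\le1,
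\end{equation}
and the inequality is strict if some $u_i^\T u_j<0$.

To see this, let $z_J=\sum_{i\in J}(w^\T u_i)u_i$. Then $\|z_J\|^2\le w^\T z_J$, so $z_J\in B(w/2,1/2)$. For $J=\{i:a^\T u_i\ge0\}$, the left side of \eqref{eq:split} is $a^\T(z_J-z_{J^c})\le1$. Equality makes $z_J$ and $z_{J^c}$ antipodal in the ball. Then the full sum $z=z_J+z_{J^c}$ equals $w$, so $\|z\|^2=w^\T z$, which forces all $u_i^\T u_j$ with $i\neq j$ to vanish.

(a) Orient a generic hyperplane so that the origin is on its negative side. The rays it crosses have $w^\T u_i>0$, and \eqref{eq:split} applies. The converse is Lemma~\ref{lem:geometry}(b).

(b) If the total turning is at most $90^\circ$, then $w^\T u$ changes sign at most once along the arc. A generic hyperplane therefore has at most two crossings. If it has two, label their directions so that $w^\T u>0>w^\T u'$. Since $u^\T u'\ge0$, inequality \eqref{eq:split} applies to $u$ and $-u'$.

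Conversely, the first edge at which the accumulated turning exceeds $90^\circ$ has accumulated turning below $270^\circ$. Together with the initial edge it violates Lemma~\ref{lem:geometry}(b).

(c) Let $\Pi_1,\Pi_2$ be the orthogonal projectors onto the two direction spaces. The $i$th skeleton contributes at most $\|\Pi_ia\|\|\Pi_iw\|$ to $S_u(a,H)$. The sum is at most one by the Cauchy--Schwarz inequality.

(d) Otherwise there are such skeletons with $\varepsilon\to0$, unit vectors $a$ and generic hyperplanes $H$ with $S_u(a,H)>1$. Put the origin on the negative side of each hyperplane, and pass to a subsequence on which the vectors and normals converge to $\bar a$ and $\bar w$.

An arc with $\bar w^\T u_i<0$ is eventually not crossed. An arc with $\bar w^\T u_i=0$ has at most two crossings and contributes $o(1)$. An arc with $\bar w^\T u_i>0$ is eventually crossed at most once. Hence $\sum_{i:\bar w^\T u_i>0}|\bar a^\T u_i|\,\bar w^\T u_i\ge1$. By strictness in \eqref{eq:split}, this sum has a single term, and $\bar w=u_i$. All other arcs then have $\bar w^\T u_j<0$. So eventually there is at most one crossing, which contradicts $S_u(a,H)>1$.
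\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}
\begin{proof}
The function $\phi_g(t)$ differs from $\min([t]_+,\ell_g)$ by at most $\rho$. So $f_{X,\rho}$ converges uniformly to
\[
x_0+\sum_g\big(P_g(y)-x_g^-\big)=\sum_gP_g(y)-\sum_{x\in X}(\deg x-1)x .
\]
Since $P_{[x,z]}+P_{[z,x']}-z=P_{[x,x']}$ for $z\in[x,x']$, this expression is unchanged by subdivision. It therefore equals $f_\Gamma$.

Fix $y$ and a nearest point $z\in\Gamma$. By the invariance just noted, we may add $z$ to $X$ and take it as the root. Write $D_g=P_g(y)-x_g^-=t_gu_g$. Then $0\le t_g\le\ell_g$ and $D_g^\T(y-x_g^-)\ge t_g^2$.

Write $h\prec g$ if the gap $h$ lies on the path from $z$ to $x_g^-$. By Lemma~\ref{lem:geometry}(b), $u_h^\T u_g\ge0$ when $h\prec g$, and $u_h^\T u_g\le0$ when $h\neq g$ are incomparable. Since $x_g^--z=\sum_{h\prec g}\ell_hu_h$, the vector $D=\sum_gD_g=f_\Gamma(y)-z$ satisfies
\[
D^\T(y-z)\ge\sum_gt_g^2+\sum_{h\prec g}D_h^\T D_g,\qquad
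\|D\|^2\le\sum_gt_g^2+2\sum_{h\prec g}D_h^\T D_g .
\]
Consequently
\[
\|y-f_\Gamma(y)\|^2=\|y-z\|^2-2D^\T(y-z)+\|D\|^2\le\|y-z\|^2-\sum_gt_g^2\le\dist(y,\Gamma)^2 .
\]

Both families of denoisers are uniformly bounded. Almost surely, $f_{X,\rho}(x+\sigma\epsilon)\to f_\Gamma(x)$ and $\hat x_\sigma(x+\sigma\epsilon)$ tends to the point of $X$ nearest to $x$. Dominated convergence gives the two limits. Finally, $\dist(\cdot,\Gamma)<\dist(\cdot,X)$ near any point of $\Gamma\setminus X$, which gives strictness.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:limit}}\label{app:limit}
Write $c=c(\Gamma,\mu)$. The lower bound in Theorem~\ref{thm:limit} follows from Lemma~\ref{lem:gap}. For the upper bound we take an optimal dual certificate for $X_N$ and extract from its weak limit a field that competes in \eqref{eq:c}. We do so by testing the certificate on hyperplanes that pass very close to a sample at every crossing.

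We parametrize hyperplanes by $\omega=(w,b)\in\Sph\times\R$, with the product measure $d\omega$. Constants $C$ never depend on the training set.

\subsection{The lower bound}
Let $p$ be admissible. Orient each gap like its edge, and let $p_g$ be the value at $x_g^-$ of $p$ on that edge. Let $\eta_N$ be the number of edges times the largest oscillation of $p$ on a gap of $X_N$. Then $\eta_N\to0$ almost surely.

A feasible $f$ stays feasible when $\rho$ decreases. Take the inner product of the second identity in \eqref{eq:gap} with $p_g$, sum over $g$, use $|\theta_{k,g}|\le1$, and let $\rho\to0$ with $f$ fixed. This gives
\begin{equation}\label{eq:lower}
2\sum_gp_g^\T u_g\le\sum_kS_p(a_k,H_k)+\eta_NR(f)\le(1+\eta_N)R(f).
\end{equation}
The left side is $2\sum_np(\xi_n)^\T u(\xi_n)+O(1)$. Applying the law of large numbers along a maximizing sequence of fields in \eqref{eq:c}, we obtain
\begin{equation}\label{eq:liminf}
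\liminf_{N\to\infty}R^*(X_N)/N\ge2c\qquad\text{almost surely.}
\end{equation}

\subsection{Dual certificates}
For a map $h:\R^d\to\R^d$ that is differentiable at the points of $X$, consider functionals
\[
\Lambda(h)=\sum_{x\in X}\Lambda_x(h),\qquad\Lambda_x(h)=\lambda_x^\T h(x)+\tr\big(M_x^\T Dh(x)\big).
\]
If the hyperplane $\omega$ misses $X$, then $\Lambda(a[w^\T y+b]_+)=a^\T\Psi(\omega)$, where
\[
\Psi(\omega)=\sum_{x\in X:\,w^\T x+b>0}\big((w^\T x+b)\lambda_x+M_xw\big).
\]
Call $\Lambda$ a \emph{certificate} if it vanishes on affine maps and $\|\Psi(\omega)\|\le1$ for all such $\omega$. Fix an open ball $\Omega\supset\Gamma$ centered at the origin, of radius $r_0$.

\begin{lemma}\label{lem:dual}
$R^*(X)$ is the maximum of $\sum_x\tr M_x$ over all certificates. Every certificate satisfies $\|M_x\|_{\mathrm{op}}\le2$, and $|\Lambda(h)|\le C\|h\|_{C^{d+3}(\Omega)}$ for smooth $h$.
\end{lemma}
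\begin{proof}
If the numbers $w^\T x$, $x\in X$, are distinct, then at $b=-w^\T x$ the function $\Psi(w,\cdot)$ jumps by $M_xw$ and its slope jumps by $\lambda_x$. Such $w$ are dense, which proves the bound on $M_x$.

The same observation shows that $\Psi\equiv0$ forces $\Lambda=0$. So the jets $(h(x),Dh(x))_{x\in X}$ of units whose boundaries miss $X$ span the space of all jets. Assign to a jet the infimum of $R$ over networks that have this jet and whose boundaries miss $X$. This is a finite seminorm, and it vanishes on jets of affine maps. Its value at $(x,0)_{x\in X}$ is $R^*(X)$, since a network with this jet is constant near each sample. Subtracting from the identity map shows that its value at $(0,I)_{x\in X}$ is the same. The certificates are exactly the linear functionals dominated by this seminorm, so the first claim follows from the Hahn--Banach theorem.

For the last claim, multiply $h$ by a fixed cutoff that is supported in $\Omega$ and equals one near $\Gamma$. The product is $\int\hat h(\nu)e^{i\nu^\T y}d\nu$, with $\|\hat h(\nu)\|\le C\|h\|_{C^{d+3}(\Omega)}(1+\|\nu\|)^{-d-3}$. With $w=\nu/\|\nu\|$, Taylor's formula on $\Omega$ reads
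\[
e^{i\nu^\T y}=(\text{affine in }y)-\|\nu\|^2\int_{-r_0}^{r_0}e^{i\|\nu\|t}\,[w^\T y-t]_+\,dt .
\]
Extending $\Lambda$ complex-linearly, we get $|\Lambda(ae^{i\nu^\T y})|\le2r_0\|\nu\|^2\|a\|$. Integration over $\nu$ finishes the proof.
\end{proof}

Next we localize. Fix a generic hyperplane $\omega_0=(w_0,b_0)$ that crosses the edges $e_1,\dots,e_r$, with $r\ge1$. Parametrize $e_i$ by arc length as $x_i(s)$, with constant velocity $\dot x_i$ chosen so that $w_0^\T\dot x_i>0$. Let $s_i(\omega)$ be the parameter at which $\omega$ crosses $e_i$.

Choose a compact interval $I_i$ with $s_i(\omega_0)$ in its interior, such that $x_i(I_i)$ contains no vertex. Choose a bounded open neighborhood $O$ of $\omega_0$ on which every vertex stays strictly on its side and each $s_i(\omega)$ stays in the interior of $I_i$. Constants may now depend on these choices.

\begin{lemma}\label{lem:local}
For every certificate there are matrix functions $\Phi_i$ on $I_i$, defined away from the samples, such that
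\[
\Psi(\omega)=\sum_{i=1}^r\Phi_i(s_i(\omega))\,w\qquad\text{for all }\omega\in O\text{ that miss }X .
\]
They satisfy $\|\Phi_i\|\le C$ and are affine between consecutive samples. At a sample $x=x_i(t)$ with $t$ interior to $I_i$, they satisfy $\Phi_i(t^-)-\Phi_i(t^+)=M_x$.
\end{lemma}
\begin{proof}
Let $\chi_i$ be a smooth compactly supported function that equals one near $x_i(I_i)$ and whose support meets $\Gamma$ only in the interior of $e_i$. Define $\Phi_i(s)$ by
\[
a^\T\Phi_i(s)q=\sum_{x=x_i(t)\in X,\ t>s}\Lambda_x\Big(\chi_i(y)\,a\,q^\T\big(y-x_i(s)\big)\Big),\qquad a,q\in\R^d .
\]
This function is affine between samples and has the stated jumps.

To bound it, let $A$ be an invertible matrix and put
\[
q=\frac{A^\T A\dot x_i}{\|A\dot x_i\|},\qquad G(y)=\tfrac12\big(\|Ay\|+q^\T y\big).
\]
At $t\dot x_i$, the function $G$ has the same value and gradient as $q^\T y$ if $t>0$, and has zero value and gradient if $t<0$. Writing $G_s(y)=G(y-x_i(s))$, we therefore have
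\[
a^\T\Phi_i(s)q=\Lambda(a\chi_iG_s)=\Lambda(aG_s)-\Lambda\big(a(1-\chi_i)G_s\big).
\]
The norm $\|Ay\|$ is a constant multiple of $\int_{\Sph}|\vartheta^\T Ay|\,d\vartheta$. Thus $G_s$ is an affine function plus an integral of ReLU units of bounded total weight. Almost all of their boundaries miss $X$, because $x_i(s)\notin X$. Differentiating under the integral gives $|\Lambda(aG_s)|\le C\|a\|$. The function $(1-\chi_i)G_s$ is smooth, with derivatives on $\Omega$ bounded uniformly in $s\in I_i$. So Lemma~\ref{lem:dual} bounds the second term by $C\|a\|$ as well. Since $A^\T A$ can be any positive definite matrix, $d$ fixed choices of $A$ give a basis of vectors $q$. Hence $\|\Phi_i\|\le C$.

Now let $\omega\in O$ miss $X$ and let $h=a[w^\T y+b]_+$. Since $b=-w^\T x_i(s_i(\omega))$, we have $\Lambda(\chi_ih)=a^\T\Phi_i(s_i(\omega))w$. The remainder $\Lambda((1-\sum_i\chi_i)h)$ involves only samples outside $\bigcup_ix_i(I_i)$, and these do not change sides as $\omega$ ranges over $O$. It therefore equals $a^\T T(w,b)$ for a single linear map $T:\R^{d+1}\to\R^d$.

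Since $\Psi$ and the $\Phi_i$ are bounded, $\|T(w,b)\|\le C$ on a dense subset of $O$, and hence on $O$. The set $O$ spans $\R^{d+1}$, so $\|T\|\le C$. Finally, add to $\Phi_1(s)$ the matrix of $w\mapsto T(w,-w^\T x_1(s))$. This matrix is bounded and affine in $s$, and it absorbs the remainder.
\end{proof}

\subsection{The limiting field}
For each $X_N$ take the optimal certificate whose coefficients have least Euclidean norm. It is a semialgebraic, hence measurable, function of the samples. Define
\[
\bar M_N(x)=\frac1N\sum_{n=1}^N\E\big[M_{\xi_n}\,\big|\,\xi_n=x\big].
\]
By Lemma~\ref{lem:dual}, $\|\bar M_N\|_{\mathrm{op}}\le2$ and $\E R^*(X_N)/N=\int\tr\bar M_N\,d\mu+O(1/N)$. Pass to a subsequence that attains the upper limit of this quantity and on which $\bar M_N\to M$ weak-$*$ in $L^\infty(\mu)$. Then
\begin{equation}\label{eq:trace}
\limsup_{N\to\infty}\frac{\E R^*(X_N)}N=\int\tr M\,d\mu .
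\end{equation}

\begin{lemma}\label{lem:field}
There is a bounded measurable field $p$ with $M=2pu^\T$ almost everywhere. For almost every hyperplane $H$, it satisfies $S_p(a,H)\le1$ for all unit vectors $a$.
\end{lemma}
\begin{proof}
\emph{Step 1: the form of $M$.} Fix an edge with direction $u$, a point $z$ on it, a vector $a$ and a vector $q\perp u$. Let $\chi$ be smooth, with compact support meeting $\Gamma$ only in the interior of this edge. The map $\chi(y)\,a\,q^\T(y-z)$ vanishes on $\Gamma$ and has Jacobian $\chi\,aq^\T$ there. By Lemma~\ref{lem:dual}, $|\sum_n\chi(\xi_n)a^\T M_{\xi_n}q|\le C$. Dividing by $N$, taking expectations and passing to the limit gives $\int\chi\,a^\T Mq\,d\mu=0$. So $M$ vanishes on $u^\perp$, and $M=2pu^\T$ with $p=Mu/2$.

\emph{Step 2: hyperplanes close to samples.} Work in the setting of Lemma~\ref{lem:local}. Fix a unit vector $a$, a continuous function $\zeta\ge0$ with compact support in $O$, and $\varepsilon\in(0,1)$. Let $m_i(s)$ be the density of $\mu$ at $x_i(s)$, and define
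\[
\psi_i^\pm(s)=\frac{\#\{n:\ \xi_n=x_i(t)\text{ with }0<\pm(s-t)<\varepsilon/N\}}{\varepsilon\,m_i(s)} .
\]
The counts are binomial with bounded means. So for fixed $\varepsilon$, every moment of $\psi_i^\pm(s)$ is bounded uniformly in $s$ and $N$. For disjoint sets $J_1,\dots,J_k$, the expected product of their sample counts is $N(N-1)\cdots(N-k+1)\prod_j\mu(J_j)$. Hence
\begin{equation}\label{eq:product}
\text{a product of factors $\psi$ with disjoint counting intervals has expectation }1+o(1).
\end{equation}
For a sign pattern $\sigma\in\{+,-\}^r$, put
\[
F(\sigma)=\E\int\zeta(\omega)\prod_{j=1}^r\psi_j^{\sigma_j}(s_j(\omega))\ a^\T\Psi(\omega)\,d\omega .
\]
Since $\|\Psi\|\le1$, statement \eqref{eq:product} gives
\begin{equation}\label{eq:F}
|F(\sigma)|\le\int\zeta\,d\omega+o(1).
\end{equation}

\emph{Step 3: the other crossings average out.} Insert Lemma~\ref{lem:local} into $F(\sigma)$. In the $i$th term change variables by $\omega=(w,-w^\T x_i(s))$. That term becomes $\E\int\psi_i^{\sigma_i}(s)\,a^\T\Phi_i(s)Z_i(s)\,ds$, where
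\[
Z_i(s)=\int_{\Sph}\zeta(\omega)\,|w^\T\dot x_i|\,w\ Y(w)\,dw,\qquad Y(w)=\prod_{j\ne i}\psi_j^{\sigma_j}(s_j(\omega)).
\]
Let $z_i(s)$ be the same integral with $Y$ replaced by $1$. It is deterministic and continuous, with compact support in the interior of $I_i$.

Fix $s$ and $w$. Another normal $w'$ gives the same crossing on $e_j$, $j\ne i$, only if it is orthogonal to the nonzero vector $x_j(s_j(\omega))-x_i(s)$. This is a null set of $w'$. So for almost every pair $(w,w')$, all the counting intervals in $Y(w)$ and $Y(w')$ are disjoint once $N$ is large. By \eqref{eq:product}, $\E[(Y(w)-1)(Y(w')-1)]\to0$.

The moment bounds and dominated convergence now give $\int\E\|Z_i(s)-z_i(s)\|^2ds\to0$. Since $\|\Phi_i\|\le C$ for every training set, the Cauchy--Schwarz inequality lets us replace $Z_i$ by $z_i$ with error $o(1)$. This uses no independence between $\Phi_i$ and the samples.

\emph{Step 4: one-sided limits.} Write $\xi_n=x_i(t_n)$ for the samples on $e_i$. After Step 3, the $i$th term of $F(\sigma)$ is
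\[
\E\,\frac1N\sum_{n:\,\xi_n\in e_i}\ \frac N\varepsilon\int_{0<\sigma_i(s-t_n)<\varepsilon/N}\frac{a^\T\Phi_i(s)z_i(s)}{m_i(s)}\,ds+o(1).
\]
For large $N$, only $t_n$ in a fixed compact subset of the interior of $I_i$ contribute.

Given $\xi_n$, the probability of another sample on $e_i$ within distance $\sqrt\varepsilon/N$ is at most $C\sqrt\varepsilon$. If there is none, $\Phi_i$ is affine and bounded by $C$ on an interval of length $\sqrt\varepsilon/N$ on each side of $t_n$. It then varies by at most $C\sqrt\varepsilon$ over the range of integration. Using also the uniform continuity of $z_i/m_i$, we obtain
\[
F(\sigma)=\sum_{i=1}^r\E\,\frac1N\sum_{n:\,\xi_n\in e_i}\frac{a^\T\Phi_i(t_n^{\sigma_i})\,z_i(t_n)}{m_i(t_n)}+O(\sqrt\varepsilon)+o(1).
\]
The implied constant does not depend on $\varepsilon$ or $N$.

\emph{Step 5: subtraction.} By Lemma~\ref{lem:local}, $\Phi_i(t_n^{-\sigma_i})-\Phi_i(t_n^{\sigma_i})=\sigma_iM_{\xi_n}$. Therefore
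\[
F(-\sigma)-F(\sigma)=\sum_{i=1}^r\sigma_i\int a^\T\bar M_N(x_i(s))\,z_i(s)\,ds+O(\sqrt\varepsilon)+o(1).
\]
Apply \eqref{eq:F}, let $N\to\infty$ along the subsequence, and then let $\varepsilon\to0$. Undoing the change of variables gives
\[
\int\zeta(\omega)\sum_{i=1}^r\sigma_i\,a^\T M\big(x_i(s_i(\omega))\big)w\,d\omega\le2\int\zeta\,d\omega .
\]
This holds for all $\zeta$, all $\sigma$ and all $a$ in a countable dense set of unit vectors. Since $M=2pu^\T$, it follows that for almost every hyperplane $H$ in $O$ we have $S_p(a,H)\le1$ for all unit $a$. Countably many sets $O$ cover the generic hyperplanes that meet $\Gamma$, and the nongeneric hyperplanes form a null set.
\end{proof}

It remains to pass from measurable fields to continuous ones.

\begin{lemma}\label{lem:regular}
Let $p$ be bounded and measurable, and suppose that $\sup_{\|a\|=1}S_p(a,H)\le1$ for almost every $H$. Then $\int p^\T u\,d\mu\le c$.
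\end{lemma}
\begin{proof}
Suppose a hyperplane $\omega=(w,b)$, generic or not, contains Lebesgue points $y_1,\dots,y_k$ of $p$ that are interior to distinct edges. We claim that, for every unit vector $a$,
\begin{equation}\label{eq:lebesgue}
\sum_{i=1}^k|a^\T p(y_i)|\,|w^\T u(y_i)|\le1 .
\end{equation}
Discard the terms with $w^\T u(y_i)=0$. A hyperplane drawn uniformly from the $\delta$-neighborhood of $\omega$ crosses each remaining edge within $C\delta$ of $y_i$, and the crossing point has density at most $C/\delta$. Average the hypothesis over this neighborhood, drop the nonnegative terms from other edges, and let $\delta\to0$. This proves \eqref{eq:lebesgue}.

By Lusin's theorem there is a compact set $K$ of Lebesgue points, containing no vertex, on which $p$ is continuous and for which $\mu(K)$ is as close to one as we wish. Extend $p|_K$ to a field $\tilde p$ that is continuous on each edge, and put $p_j=[1-j\dist(\cdot,K)]_+\,\tilde p$.

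We claim that $\limsup_j\|p_j\|_\times\le1$. Otherwise there are $\eta>0$, unit vectors $a_j$ and generic hyperplanes $H_j$ with $S_{p_j}(a_j,H_j)\ge1+\eta$ along a subsequence. We may assume that $a_j$ and $H_j$ converge, that the set of edges with a nonzero contribution is fixed, and that the crossings on these edges converge. The limits of the crossings lie in $K$. Since $|a_j^\T p_j|\le|a_j^\T\tilde p|$, they violate \eqref{eq:lebesgue}.

The fields $p_j/\max(1,\|p_j\|_\times)$ are thus admissible and converge boundedly to $p\mathbf 1_K$. Hence $\int_Kp^\T u\,d\mu\le c$. Let $\mu(K)\to1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}
\begin{proof}
Put $W_N=R^*(X_N)/N\ge0$. Equation \eqref{eq:trace} and Lemmas~\ref{lem:field} and~\ref{lem:regular} give $\limsup\E W_N=2\int p^\T u\,d\mu\le2c$. By \eqref{eq:liminf} and dominated convergence, $\E[2c-W_N]_+\to0$. Therefore
\[
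\E|W_N-2c|=\E W_N-2c+2\,\E[2c-W_N]_+\longrightarrow0 .
\]

The field $u/\kappa(\Gamma)$ is admissible, so $c\ge1/\kappa(\Gamma)$. Testing on hyperplanes perpendicular to an edge shows that every admissible field has $\|p(x)\|\le1$, so $c\le1$. In particular, $\kappa(\Gamma)=1$ implies $c=1$.

Suppose $\kappa(\Gamma)>1$. Choose a unit vector $a$ and a generic $H$ with $S_u(a,H)=1+\eta$, where $\eta>0$. Small parallel translates $H_t$ have the same value. So every admissible $p$ satisfies $\sum_{x\in H_t\cap\Gamma}\|p(x)-u(x)\|\ge\eta$. Integrating over $t$ gives $\int\|p-u\|\,d\mu\ge\eta'$ for some $\eta'>0$ independent of $p$. Since $\|p(x)\|\le1$, we have $1-p^\T u\ge\|p-u\|^2/2$ pointwise. Hence $c\le1-\eta'^2/2<1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:acute}}
\begin{proof}
Orient the rays outward and let $U=[u_1,\dots,u_L]$. Put $\alpha=\sqrt{1+(L-1)\gamma}$, $\beta=\sqrt{1-\gamma}$ and $\tau=\beta/\alpha<1$. The polar decomposition of $U$ is
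\[
U=Q\Big(\beta I+\frac{\alpha-\beta}L\mathbf 1\mathbf 1^\T\Big),\qquad Q^\T Q=I .
\]
Its singular values are $\alpha$, with left singular vector $v$, and $\beta$, with multiplicity $L-1$. Also, $v^\T u_i=\alpha/\sqrt L$.

Let $p^*$ equal the $i$th column of $Q/\alpha$ on the $i$th ray. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:slack}
S_{p^*}(a,H)\le\frac{\|Q^\T a\|\,\|U^\T w\|}{\alpha}\le\|a\|\sqrt{1-(1-\tau^2)\big(1-(w^\T v)^2\big)} .
\end{equation}
So $p^*$ is admissible. Since $p^{*\T}u=(1+(L-1)\tau)/L$ on every ray, $c$ is at least this number.

Conversely, let $p$ be admissible, let $t$ be a radius interior to the rays, and let $P=[p(tu_1),\dots,p(tu_L)]$. The points $tu_i$ lie on one generic hyperplane with normal $v$. Admissibility therefore gives $\|Ps\|\le\sqrt L/\alpha$ for every $s\in\{\pm1\}^L$. Averaging the squares over $s$ gives $\|P\|_F\le\sqrt L/\alpha$. Hence
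\[
\sum_ip(tu_i)^\T u_i=\beta\tr(P^\T Q)+\frac{\alpha-\beta}L(P\mathbf 1)^\T(Q\mathbf 1)\le\frac{\beta L}\alpha+\frac{\alpha-\beta}\alpha=1+(L-1)\tau .
\]
Integrating over the radial distribution shows that $c=(1+(L-1)\tau)/L$. Theorem~\ref{thm:limit} now gives the limit of the cost.

Finally, apply the first inequality of \eqref{eq:lower} to $f_N$ and $p^*$. Here $\eta_N=0$, and the left side is at least $2cN$. Using \eqref{eq:slack} and $\sqrt{1-t}\le1-t/2$, we get
\[
\frac{1-\tau^2}2\sum_k\|a_k\|\big(1-(w_k^\T v)^2\big)\le R(f_N)-2cN\le R^*(X_N)+1-2cN .
\]
The right side is $o(N)$ in probability, while $\sum_k\|a_k\|=R(f_N)\ge2cN$. This proves the second statement.
\end{proof}

\end{document}
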